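\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NG}{\mathrm{NG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Er}{\mathcal{E}}

\title{\bfseries Exact Best Responses Suffice: Payoff-Based Learning without Smoothing in Two-Player Zero-Sum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

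\begin{document}
\maketitle

\begin{abstract}
The known polynomial guarantees for payoff-based best-response learning in zero-sum games smooth the best response, and they diverge as the temperature tends to zero. We prove that smoothing is unnecessary. In matrix games with $m$ actions, the actor-critic algorithm of Leslie and Collins, run at temperature zero with arbitrary tie-breaking and no added exploration, finds an $\epsilon$-Nash equilibrium from $\tilde{\mathcal{O}}(m^{7/2}\epsilon^{-11/2})$ samples. A moving-average critic lowers this to $\tilde{\mathcal{O}}(m^{7/2}\epsilon^{-4})$. The critic's sampling error is what makes this possible. With the stepsizes of fictitious play, the algorithm needs $\tilde{\mathcal{O}}(m^{7/2}\epsilon^{-5})$ rounds when it learns from realized payoffs, but $\Omega_m(\epsilon^{-m})$ rounds in the worst case when it is given the exact expected payoffs. For irreducible discounted stochastic games, we obtain a decentralized, symmetric, and rational algorithm that uses only exact best responses and whose Nash gap is $\tilde{\mathcal{O}}(k^{-1/4})$ in all rounds $k$ simultaneously, with high probability. The analysis uses a Lyapunov function defined by the sampling distribution of the critic. It assumes nothing about the variance of the payoffs, which may be deterministic.
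\end{abstract}

\section{Introduction}

The oldest model of learning in games asks each player to shift its play toward the action that currently looks best \citep{brown1951}. In multi-agent reinforcement learning, a player often sees neither the game nor the opponent's actions, and so it must judge its actions by the payoffs they have earned. This leads to the actor-critic algorithm of \citet{leslie2003}: a critic averages the payoffs of each action, and the policy takes a small step toward a best response to these averages.

\citet{chen2024} gave a finite-sample analysis of this algorithm and extended it to zero-sum stochastic games. With explicit exploration, their sample complexity is $\tilde{\mathcal{O}}(\epsilon^{-8})$. Their players do not take a best response, however. They use a softmax with temperature $\tau$, and the error bounds contain both a bias of order $\tau$ and negative powers of $\tau$. There is a good reason to expect smoothing to be unavoidable. Without it, and with a perfect critic, the algorithm is fictitious play, whose Nash gap after $k$ rounds can be of order $k^{-1/m}$ in games with $m$ actions \citep{daskalakis2014}. A noisy critic would seem only to make matters worse.

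We show that the opposite is true: exact best responses to sampled payoffs converge at a polynomial rate whose exponent does not depend on the game. Our contributions are as follows.

\begin{itemize}
\item \textbf{Two-Player Zero-Sum Matrix Games.} We replace the softmax in the algorithm of \citet{leslie2003} by an argmax and change nothing else. The last iterate is an $\epsilon$-Nash equilibrium with high probability after $\tilde{\mathcal{O}}(m^{7/2}\epsilon^{-11/2})$ rounds, even if an adversary breaks the ties. With a sliding-window critic, $\tilde{\mathcal{O}}(m^{7/2}\epsilon^{-4})$ rounds suffice (Corollary~\ref{co:matrix}). To our knowledge, these are the first polynomial bounds for payoff-based learning with exact best responses. Both improve on the $\tilde{\mathcal{O}}(m^{11}\epsilon^{-8})$ bound of \citet{chen2024} for the smoothed algorithm. We also show that accuracy of the critic cannot explain the result: with a perfect critic, or with small adversarial errors, the exponent grows with $m$ (Theorem~\ref{thm:lower}).

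\item \textbf{Two-Player Zero-Sum Stochastic Games.} We combine the same rule with value iteration along a single trajectory. With high probability, the policies in use at round $k$ have Nash gap $\tilde{\mathcal{O}}(k^{-1/4})$ for every $k$ (Theorem~\ref{thm:stochastic}). The algorithm is not given a target accuracy, a horizon, or a mixing parameter, and aperiodicity is not assumed. This rate was previously available only for regularized mirror descent \citep{zhang2026}.

\item \textbf{Technical Contributions.} The error of the critic acts as a random perturbation of the payoffs, but it lacks the properties of a designed perturbation. It may be discrete or have zero variance, its law moves with both policies, and it is correlated across rounds and across players. We take as Lyapunov function the expected maximum of each critic under frozen policies. Resampling one observation at a time shows that this function has almost the drift that the Nash gap has in continuous time. The remaining error is large only when a rarely played action is greedy. Such an action quickly gains probability, so the total error is small.
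\end{itemize}

\subsection{Related Literature}

\textbf{Zero-Sum Matrix Games.} Fictitious play converges \citep{robinson1951}, at a rate whose exponent deteriorates with the number of actions \citep{shapiro1958}. The deterioration is real: see \citet{daskalakis2014}, whose construction we use, and the recent lower bounds of \citet{abernethy2026}. It disappears in continuous time \citep{harris1998}. For perturbed best-response processes, asymptotic convergence was established by \citet{hofbauer2002} and \citet{leslie2006}. Finite-sample bounds under payoff feedback are due to \citet{chen2024} and \citet{faizal2024}, both for the softmax. The latter paper proves an $\tilde{\mathcal{O}}(\epsilon^{-8-\nu})$ bound for an importance-weighted critic. We use its observation that a slowly moving policy stays away from the boundary without added exploration. A separate line of work studies mirror descent \citep{cai2023,cai2025,fiegel2025} and has reached the anytime rate $\tilde{\mathcal{O}}(k^{-1/4})$ \citep{fiegel2026}.

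\textbf{Randomness as Regularization.} The idea that noise can replace a regularizer goes back to \citet{hannan1957}, and the expected perturbed maximum is a standard potential \citep{abernethy2014}. \citet{vanerven2014} and \citet{li2018} obtain low regret by best responding to a deliberately subsampled history, with full information. \citet{haghtalab2022} control the stability of an empirical optimizer by a change of measure, which is related to our Lemma~\ref{le:opponent}. Best responses to small samples also appear as behavioral models \citep{kaniovski1995,osborne1998,sandholm2019}. In our setting, nothing is subsampled or added. The only noise is that of playing a mixed policy and observing one payoff per round.

\textbf{Zero-Sum Stochastic Games.} Asymptotic convergence of payoff-based best-response dynamics was shown by \citet{sayin2021} and \citet{donmez2026}, and \citet{chen2024} gave a finite-sample bound for smoothed responses. Gradient and mirror-descent methods were analyzed by \citet{wei2021}, \citet{cai2023}, and \citet{zhang2026}. Our outer loop follows the nested design of \citet{chen2024}. From \citet{zhang2026} we borrow two devices: waiting until every state has been visited, and clipping the value update.

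\textbf{Organization.} Sections~\ref{sec:matrix} and~\ref{sec:stochastic} state the results for matrix and stochastic games. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices. Throughout, $C$ denotes an absolute constant that may change from line to line, $a\lesssim b$ means $a\le Cb$, and $e_a$ is the point mass on action $a$.

\section{Two-Player Zero-Sum Matrix Games}\label{sec:matrix}

The action sets $\mathcal{A}^1$ and $\mathcal{A}^2$ have at most $m$ elements each, where $m\ge2$. When $(a,b)$ is played, player $1$ receives a payoff $r^1\in[-1,1]$ drawn from a fixed distribution with mean $R(a,b)$, and player $2$ receives $r^2=-r^1$. Deterministic payoffs are a special case. We write $R_1=R$ and $R_2=-R^\top$, and $-i$ denotes the opponent of player $i$. A player observes only its own actions and payoffs.

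\begin{definition}
The Nash gap of a joint policy $\pi=(\pi^1,\pi^2)$ is $\NG(\pi)=\sum_{i=1,2}\max_a(R_i\pi^{-i})(a)$. We call $\pi$ an $\epsilon$-Nash equilibrium if $\NG(\pi)\le\epsilon$.
\end{definition}

Since the game is zero-sum, $\NG(\pi)$ is the sum of the players' gains from their best deviations.

\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{Exact Best-Response Learning (of Player $i$)}\label{algo:matrix}
\begin{algorithmic}[1]
\STATE \textbf{Input:} policy $\pi_0^i$, stepsizes $\{\beta_k\}$, exploration rate $\bar\epsilon\in[0,1/2]$; set $q_0^i=0$
\FOR{$k=0,1,\dots,K-1$}
\STATE Choose any distribution $g_k^i$ supported on $\arg\max_a q_k^i(a)$
\STATE Set $u_k^i=(1-\bar\epsilon)g_k^i+\bar\epsilon\,\Unif(\mathcal{A}^i)$ and $\pi_{k+1}^i=\pi_k^i+\beta_k(u_k^i-\pi_k^i)$
\STATE Play $A_k^i\sim\pi_{k+1}^i$, receive $r_k^i$, and update the critic to $q_{k+1}^i$
\ENDFOR
\end{algorithmic}
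\end{algorithm}

The choice in Line 3 may depend on the game and on the entire history of both players. We allow $\bar\epsilon=0$. Both players use the same one of the following two critics.

\textbf{The TD Critic.} Only the action just played is updated:
\[
q_{k+1}^i(a)=q_k^i(a)+\alpha\ind_{\{a=A_k^i\}}\big(r_k^i-q_k^i(a)\big).
\]
With this critic, Algorithm~\ref{algo:matrix} is the zero-temperature case of Algorithms 1 and 2 of \citet{chen2024}.

\textbf{The Window Critic.} Here $q_k^i(a)$ is the average payoff of action $a$ over those of the last $L$ rounds in which it was played. It is $0$ if there are none.

\subsection{Finite-Sample Analysis}

All parameters are set in terms of one number $\ell$, which will be a lower bound on the action probabilities. Let $\Pi_\ell$ be the set of joint policies whose entries are all at least $\ell$. Let $\lambda=\log(1/\ell)$ and $\Gamma_k=\prod_{j<k}(1-\beta_j)$.

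\begin{condition}\label{con:parameters}
Let $0<\ell\le1/(16m)$. For the window critic, $L=\lceil\ell^{-2}\rceil$. For the TD critic, $\alpha=m\ell^2$ and $L=\lceil20\lambda/(\alpha\ell)\rceil$. The stepsizes $\beta_k$ are deterministic, positive, nonincreasing, and at most $\beta:=\sqrt m\,\ell L^{-3/2}$.
\end{condition}

\begin{theorem}\label{thm:matrix}
Let both players run Algorithm~\ref{algo:matrix} under Condition~\ref{con:parameters}. Suppose that either (a) $\pi_0$ is uniform and $\Gamma_K\ge m\ell$, or (b) $\pi_0\in\Pi_\ell$ and $\bar\epsilon\ge m\ell$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\NG(\pi_K)\le2\Gamma_K+4\bar\epsilon+Cm\ell\log^2\frac{1}{\ell\delta}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. The first term is the decay of the continuous-time best-response dynamics. No term depends on the game, and in particular none depends on payoff gaps or variances.

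\begin{corollary}\label{co:matrix}
Let $\epsilon,\delta\in(0,1/2)$, let $\pi_0$ be uniform, and let $\bar\epsilon=0$. The parameters can be chosen from $(m,\epsilon,\delta)$ so that $\NG(\pi_K)\le\epsilon$ with probability at least $1-\delta$, where $K$ is as follows.
\begin{center}
\begin{tabular}{lcc}
 & Window critic & TD critic\\\hline
Constant stepsize & $\tilde{\mathcal{O}}(m^{7/2}\epsilon^{-4})$ & $\tilde{\mathcal{O}}(m^{7/2}\epsilon^{-11/2})$\\
$\beta_k=1/(k+h+1)$ & $\tilde{\mathcal{O}}(m^{7/2}\epsilon^{-5})$ & $\tilde{\mathcal{O}}(m^{7/2}\epsilon^{-13/2})$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Take $\ell=c\epsilon/(m\log^2(m/(\epsilon\delta)))$ for a small absolute constant $c$, and let $K$ be the largest integer with $\Gamma_K\ge m\ell$. Then $\Gamma_K\le2m\ell$, and the bound of Theorem~\ref{thm:matrix} is at most $\epsilon$. Condition~\ref{con:parameters} gives
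\begin{equation}\label{eq:beta}
1/\beta\lesssim m^{7/2}(m\ell)^{-p}\lambda^{3/2},\qquad
p=\begin{cases}4&\text{for the window critic},\\ 11/2&\text{for the TD critic}.\end{cases}
\end{equation}
If $\beta_k\equiv\beta$, then $K\le\lambda/\beta$. If $\beta_k=1/(k+h+1)$ with $h=\lceil1/\beta\rceil$, then $\Gamma_K=h/(K+h)$, and so $K\le h/(m\ell)$.
\end{proof}

With $\bar\epsilon=m\ell$, case (b) of the theorem gives the same guarantee at each later time as well.

\subsection{The Role of the Sampling Error}

One might expect the algorithm to work because $q_k^i$ is close to $R_i\pi_k^{-i}$. The next theorem rules this out. We derive it in Appendix~\ref{ap:lower} from the construction of \citet{daskalakis2014}.

\begin{theorem}\label{thm:lower}
For each $m\ge2$ there is $c_m>0$ such that the following hold for Algorithm~\ref{algo:matrix} with uniform $\pi_0$ and $\bar\epsilon=0$.
\begin{enumerate}[(1)]
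\item Let $q_k^i=R_i\pi_k^{-i}$ and $\beta_k=1/(k+h+1)$. For all $h\ge0$ and $K\ge1$, there are an $m\times m$ game and a tie-breaking rule for which $\NG(\pi_K)\ge c_mK^{-1/m}$.
\item Let $R=I_m$ and $0<\Delta\le c_m$. For every constant stepsize $\beta\le\Delta^2$ and every $K\ge1/\beta$, there are vectors $q_k^i$ with unique maximizers such that $\|q_k^i-R_i\pi_k^{-i}\|_\infty\le65\Delta$ for all $i$ and $k<K$, while $\NG(\pi_K)\ge c_m\Delta^{1/m}$.
\end{enumerate}
\end{theorem}

Part (1) and the second row of Corollary~\ref{co:matrix} concern the same policy update, the same family of stepsizes, and the same freedom in breaking ties. Replacing the window critic by the quantity it estimates raises the worst-case exponent from at most $5$ to at least $m$. Part (2) shows that an analysis that uses only the size of the critic's error would need this error to be of order $\epsilon^m$. A proof of Theorem~\ref{thm:matrix} must therefore use its distribution.

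\section{Two-Player Zero-Sum Stochastic Games}\label{sec:stochastic}

The game now has a set $\mathcal{S}$ of $n$ states and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. When $(a,b)$ is played at $s$, a reward $r^1\in[-1,1]$ and a next state $s'$ are drawn from a fixed joint distribution, and $r^2=-r^1$. Each player observes the states and its own actions and rewards. For a pair $\pi$ of stationary policies, let $v_\pi(s)$ be the expected discounted reward of player $1$ from $s$.

\begin{definition}
The Nash gap is $\NG(\pi)=\max_s\big(\max_{\hat\pi^1}v_{\hat\pi^1,\pi^2}(s)-\min_{\hat\pi^2}v_{\pi^1,\hat\pi^2}(s)\big)$.
\end{definition}

\subsection{Value Iteration with Exact Best-Response Learning}

Algorithm~\ref{algo:stochastic} runs one copy of Algorithm~\ref{algo:matrix} at each state while the value estimates are held fixed. It then takes an approximate step of minimax value iteration \citep{shapley1953}. Let $\rho=1-(1-\gamma)/4$ and $\ell_t=\rho^t/(16m)$. Let $L^{(t)}$ and $\beta^{(t)}$ be the values of $L$ and $\beta$ in Condition~\ref{con:parameters} for $\ell=\ell_t$, and let $K_t=\lceil\log(1/\ell_t)/\beta^{(t)}\rceil$.

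\begin{algorithm}[ht]
\caption{Value Iteration with Exact Best Responses (of Player $i$)}\label{algo:stochastic}
\begin{algorithmic}[1]
\STATE Set $v_0^i=0$ and $\pi^i(s)=\Unif(\mathcal{A}^i)$ for all $s$
\FOR{$t=0,1,\dots$}
\STATE At each $s$, start a copy of Algorithm~\ref{algo:matrix} from the current $\pi^i(s)$, with the critic parameters for $\ell_t$, constant stepsize $\beta^{(t)}$, $\bar\epsilon=m\ell_t$, and $K=K_t$
\WHILE{some copy is unfinished}
\STATE If the copy at the current state $s$ is unfinished, perform one of its iterations, using $r^i+\gamma v_t^i(s')$ as the payoff. Otherwise play from $\pi^i(s)$ without updating.
\ENDWHILE
\STATE Let $d_t^i(s)$ be the average of the last $L^{(t)}$ payoffs of the copy at $s$, minus $v_t^i(s)$
\STATE Set $\theta_t=\frac12\|d_t^i\|_\infty$ and $v_{t+1}^i(s)=v_t^i(s)+\max\{-\theta_t,\min\{\theta_t,d_t^i(s)\}\}$ for all $s$
\ENDFOR
\end{algorithmic}
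\end{algorithm}

Both players can tell from the observed states when an outer iteration ends, so they need not communicate. Apart from the argmax, the algorithm differs from that of \citet{chen2024} in three ways. A policy changes only when its state is visited. The values come from clipped averages of realized payoffs, which keeps $v_t^1+v_t^2=0$. Finally, each outer iteration restarts the critics at a finer accuracy, while keeping the policies.

\subsection{Finite-Sample Analysis}

\begin{assumption}\label{as:irreducible}
Every pair of deterministic stationary policies induces an irreducible chain on $\mathcal{S}$. We let $D\ge1$ bound the expected time to reach any state from any other under all such pairs.
\end{assumption}

\begin{theorem}\label{thm:stochastic}
Let Assumption~\ref{as:irreducible} hold, let both players run Algorithm~\ref{algo:stochastic}, and let $\pi_{(k)}$ be the joint policy in use at round $k$ of the trajectory. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
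\[
\NG(\pi_{(k)})\lesssim\frac{1}{(1-\gamma)^2}\left(\frac{Dm^{7/2}}{(1-\gamma)k}\right)^{1/p}\log^3\frac{nmk}{\delta}\qquad\text{for all }k\ge1,
\]
where $p=4$ for the window critic and $p=11/2$ for the TD critic. In particular, $\NG(\pi_{(k)})\to0$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{ap:stochastic}. With the window critic, every policy played after $\tilde{\mathcal{O}}(Dm^{7/2}H^9\epsilon^{-4})$ rounds is an $\epsilon$-Nash equilibrium. The $\tilde{\mathcal{O}}(\epsilon^{-8})$ bound of \citet{chen2024} concerns the expected gap of the final policy, and it needs aperiodicity and tuned parameters. The dependence on $k$, $D$, and $\gamma$ here equals that in Theorem 1 of \citet{zhang2026}, which uses importance weighting and log-barrier regularization.

\begin{corollary}[Rationality]
Let Assumption~\ref{as:irreducible} hold. If one player runs Algorithm~\ref{algo:stochastic} against a stationary opponent, then the bound of Theorem~\ref{thm:stochastic} holds for its loss relative to a best response, uniformly over initial states.
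\end{corollary}

\begin{proof}
As in \citet{sayin2021}, absorb the opponent's action into the law of the reward and next state. In the resulting game the opponent has one action, and the Nash gap is the learner's loss. Hitting times remain bounded by $D$ (Appendix~\ref{ap:count}), so Theorem~\ref{thm:stochastic} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:matrix}: A Lyapunov Function Built from the Critic}\label{sec:proof}

Let $P_\pi$ be the law of one round $(A^1,A^2,r^1)$ under the joint policy $\pi$. Let $\F_k$ be the history just before the actions of round $k$ are drawn. We use only two facts about this filtration: $\F_k$ determines $\pi_0$, $g_0,\dots,g_k$, and all earlier rounds, and round $k$ has conditional law $P_{\pi_{k+1}}$ given $\F_k$.

We have $\pi_k\in\Pi_\ell$ for all $k\le K$. In case (a) this follows from $\pi_k^i\ge\Gamma_k\pi_0^i$, and in case (b) from $u_k\in\Pi_\ell$. Condition~\ref{con:parameters} also gives
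\begin{equation}\label{eq:basic}
\ell^{-2}\le L\lesssim\ell^{-4},\qquad\beta L\le\sqrt m\,\ell^2,\qquad\beta(L+1)\le\ell/8.
\end{equation}
Call an event \emph{negligible} if its probability is $\lesssim\ell^{10}$. Every integrand that we discard on such an event is $\lesssim\ell^{-4}$ in absolute value, so the event contributes $\lesssim\ell$ to the expectation.

\subsection{Introducing the Lyapunov Function}

We give the definitions for player $1$; those for player $2$ are symmetric. Write $\pi=(x,y)$ and $\mu=Ry$. For a record $Z=(A_j,B_j,r_j)_{j=1}^L$ of $L$ rounds, let $N(a)=|\{j:A_j=a\}|$ and define the weights
\[
w_j=\frac1{N(A_j)}\quad\text{(window)},\qquad
w_j=\alpha(1-\alpha)^{|\{j'>j\,:\,A_{j'}=A_j\}|}\quad\text{(TD)}.
\]
They depend only on the player's own actions $\mathbf{A}=(A_1,\dots,A_L)$. Set
\[
W(a)=\sum_{j:A_j=a}w_j,\qquad Q(a)=1-W(a)+\sum_{j:A_j=a}w_jr_j,\qquad M=\max_aQ(a),
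\]
\[
\zeta=\max_a\big(1-W(a)\big),\qquad\G(Z)=\{a:Q(a)\ge M-2\zeta\}.
\]
Thus $Q$ is the critic computed from $Z$, with any missing weight placed on the largest possible payoff. We have $W(a)\in[0,1]$ and $|Q(a)|\le1$. A \emph{selection} is a measurable map $G$ with $G(Z)\in\G(Z)$ for all $Z$.

For $k\ge L$, let $Z^k$ be the actual record of rounds $k-L,\dots,k-1$. Then $q_k^1(a)$ has the same form as $Q(a)$, with the missing weight placed on $0$ (window) or on $q_{k-L}^1(a)\in[-1,1]$ (TD). Hence $Q-2\zeta\le q_k^1\le Q$, and so
\begin{equation}\label{eq:support}
g_k^1\text{ is supported on }\G(Z^k).
\end{equation}

Let $\E_\pi$ denote expectation over an auxiliary record $Z\sim P_\pi^{\otimes L}$. Put $\Psi^1(\pi)=\E_\pi[M]$, and define $\Psi^2$ likewise. Our Lyapunov function is
\[
V(\pi)=\Psi^1(\pi)+\Psi^2(\pi).
\]
Although $M$ is a nonsmooth function of the data, $V$ is a polynomial in $\pi$.

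For the window critic, let $Q_{-j}$ be computed from the record with round $j$ deleted. We will use
\begin{equation}\label{eq:jackknife}
\sum_{j:A_j=a}\big(Q(a)-Q_{-j}(a)\big)\le0.
\end{equation}
If $N(a)\ge2$, the sum vanishes, because a mean is the average of its leave-one-out means. If $N(a)=1$, the only term is $Q(a)-1\le0$.

\begin{lemma}\label{le:V}
The following hold.
\begin{enumerate}[(1)]
\item $\NG(\pi)\le V(\pi)\le2$ for all $\pi$.
\item If $\pi\in\Pi_\ell$, then $\E_\pi[\zeta]\lesssim\ell^{10}$, even conditionally on any one $A_j$.
\item For the TD critic, $V\le\NG+Cm\ell$ on $\Pi_\ell$. For the window critic, $V(\pi)$ is nonincreasing in $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\E_\pi[Q(a)\mid\mathbf{A}]=1-W(a)+W(a)\mu(a)\ge\mu(a)$. Hence $\max_a\mu(a)\le\Psi^1\le1$.

(2) The expectation is at most $m(1-\ell)^{L-1}$ for the window critic and $m(1-\alpha\ell)^{L-1}$ for the TD critic.

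(3) For the TD critic, $Q(a)\le\mu(a)+2\zeta+\sum_{j:A_j=a}w_j(r_j-\mu(a))$. Given $\mathbf{A}$, the last sum is sub-Gaussian with variance proxy $\sum_{j:A_j=a}w_j^2\le\alpha$. Its maximum over $a$ therefore has mean at most $\sqrt{2\alpha\log m}\lesssim m\ell$. For the window critic, \eqref{eq:jackknife} gives $Q\le\frac1L\sum_jQ_{-j}$. Hence $M\le\frac1L\sum_j\max_aQ_{-j}(a)$, and we take expectations.
\end{proof}

\subsection{Analysis of the Drift: the Opponent's Policy Update}

For $f(y)=\max_a(Ry)(a)$ with a unique maximizer $a^*$, we have $f(y)+\langle\nabla f(y),e_b-y\rangle=R(a^*,b)$. This identity drives the continuous-time analysis of \citet{harris1998}. The next lemma shows that $\Psi^1$ satisfies the half of it that we need, for every way of breaking ties.

\begin{lemma}\label{le:opponent}
For every $\pi\in\Pi_\ell$, every $b\in\mathcal{A}^2$, and every selection $G$,
\[
\Psi^1(\pi)+\langle\nabla_y\Psi^1(\pi),e_b-y\rangle\le\E_\pi[R(G,b)]+C\lambda\ell\,\E_\pi\Big[m+\frac1{x(G)}+\frac1{y(b)}\Big].
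\]
\end{lemma}

\begin{proof}
Let $Z^{(j)}$ be $Z$ with $(B_j,r_j)$ replaced by $(b,r_j')$, where $r_j'$ is a fresh payoff of the pair $(A_j,b)$. Since $P_\pi$ is linear in $y$, the product rule gives
\[
\langle\nabla_y\Psi^1,e_b-y\rangle=\sum_{j=1}^L\E\big[M(Z^{(j)})-M(Z)\big].
\]
The replacement leaves the weights and $\zeta$ unchanged. Evaluating both critics at the action $G(Z^{(j)})$ gives
\[
M(Z^{(j)})-M(Z)\le\ind_{\{G(Z^{(j)})=A_j\}}w_j(r_j'-r_j)+2\zeta.
\]
Given $Z^{(j)}$, the discarded payoff $r_j$ has mean $\mu(A_j)$. Moreover, the law of $Z^{(j)}$ has density $\ind_{\{B_j=b\}}/y(b)$ with respect to that of $Z$. Therefore
\[
\langle\nabla_y\Psi^1,e_b-y\rangle\le\E_\pi\Big[\sum_{j:A_j=G}w_j\frac{\ind_{\{B_j=b\}}}{y(b)}\big(r_j-\mu(A_j)\big)\Big]+2L\,\E_\pi[\zeta].
\]
Also $M\le\sum_{j:A_j=G}w_jr_j+3\zeta$. Adding the two bounds and using Lemma~\ref{le:V}(2), we obtain
\begin{equation}\label{eq:xi}
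\Psi^1+\langle\nabla_y\Psi^1,e_b-y\rangle\le\E_\pi\Big[\sum_{j:A_j=G}w_j\xi_j\Big]+C\ell,\qquad
\xi_j:=r_j+\frac{\ind_{\{B_j=b\}}}{y(b)}\big(r_j-\mu(A_j)\big).
\end{equation}

Given $\mathbf{A}$, the $\xi_j$ are independent. They have mean $R(A_j,b)$, absolute value at most $3/y(b)$, and second moment at most $10/y(b)$. Since $Lx(a)\ge1/\ell$, a Chernoff bound gives $N(a)\ge Lx(a)/2$ for all $a$ outside a negligible event. For either critic, every weight attached to $a$ is then at most
\[
\bar w_a:=2\ell^2\max\{m,1/x(a)\}\le2\ell.
\]
Put $\sigma_a^2=\bar w_a/y(b)\le2$. The centered terms $w_j(\xi_j-R(a,b))$ with $A_j=a$ are bounded by $4\sigma_a^2$, and their variances sum to at most $10\sigma_a^2$. By Bernstein's inequality and a union bound, outside a negligible event,
\[
\sum_{j:A_j=a}w_j\xi_j\le W(a)R(a,b)+C\lambda\sigma_a\le R(a,b)+\zeta+C\lambda\sigma_a\qquad\text{for all }a.
\]
In particular this holds at $a=G$. Finally, $\sigma_a\le\ell\,(m+1/x(a)+1/y(b))$ by the AM--GM inequality. Substituting into \eqref{eq:xi} completes the proof.
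\end{proof}

\subsection{Analysis of the Drift: the Player's Own Policy Update}

The player's own policy affects $\Psi^1$ through the number of samples of each action.

\begin{lemma}\label{le:own}
For every $\pi\in\Pi_\ell$, every $a\in\mathcal{A}^1$, and every selection $G$,
\[
\langle\nabla_x\Psi^1(\pi),e_a-x\rangle\le C\lambda\ell\,\E_\pi[1/x(G)].
\]
\end{lemma}

\begin{proof}
By the product rule, the left side equals $\sum_j(\E_\pi[M\mid A_j=a]-\E_\pi[M])$.

\emph{TD critic.} Let $r_{a',j}$, $j\ge0$, be independent payoffs of action $a'$ against $y$. Extending the observed payoffs of each action to an infinite sequence shows that $\E_\pi[M\mid\mathbf{A}]$ is within $2\zeta$ of
\[
\E\Big[\max_{a'}\sum_{j\ge0}\alpha(1-\alpha)^jr_{a',j}\Big],
\]
which does not depend on $\mathbf{A}$. By Lemma~\ref{le:V}(2), the left side is $\lesssim L\ell^{10}\lesssim\ell$.

\emph{Window critic.} It suffices to treat the selection that maximizes $x(\cdot)$ over $\G(Z)$, with ties broken by index, since it minimizes the right side. This selection is invariant under permutations of the rounds. Let $Z^-\sim P_\pi^{\otimes(L-1)}$, $z\sim P_\pi$, and $z'\sim P_{(e_a,y)}$ be independent. Let $Q^-$, $Q$, and $Q'$ be the critics computed from $Z^-$, $(Z^-,z)$, and $(Z^-,z')$, and let $G'=G(Z^-,z')$. By symmetry and Lemma~\ref{le:V}(2),
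\[
\langle\nabla_x\Psi^1,e_a-x\rangle\le
\underbrace{L\,\E[Q'(G')-Q^-(G')]}_{T_1}+\underbrace{L\,\E[Q^-(G')-Q(G')]}_{T_2}+C\ell.
\]
The law of $(Z^-,z')$ has density $\ind_{\{A_L=a\}}/x(a)$ with respect to $P_\pi^{\otimes L}$. Using symmetry again, and then \eqref{eq:jackknife},
\[
T_1=\frac1{x(a)}\E_\pi\Big[\ind_{\{G=a\}}\sum_{j:A_j=a}\big(Q(a)-Q_{-j}(a)\big)\Big]\le0.
\]
Let $N^-$ be the action counts of $Z^-$. The round $z$ is independent of $(Z^-,G')$, and averaging over it gives
\[
T_2=\E\Big[\frac{Lx(G')}{N^-(G')+1}\big(Q^-(G')-\mu(G')\big)\Big].
\]
By the Chernoff and Hoeffding bounds, outside a negligible event every action $a'$ satisfies
\[
N^-(a')\ge Lx(a')/2,\qquad Q^-(a')-\mu(a')\le C\sqrt{\lambda/N^-(a')}\le C\lambda\ell/x(a').
\]
Hence $T_2\le C\lambda\ell\,\E[1/x(G')]$. Finally, the same change of measure gives
\[
\E\Big[\frac1{x(G')}\Big]=\E_\pi\Big[\frac{N(a)}{Lx(a)}\cdot\frac1{x(G)}\Big]\lesssim\E_\pi\Big[\frac1{x(G)}\Big],
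\]
because $N(a)\le2Lx(a)$ outside a negligible event.
\end{proof}

For a joint policy $u$, define
\[
S^i(\pi,u)=\Psi^i(\pi)+\langle\nabla\Psi^i(\pi),u-\pi\rangle,\qquad S=S^1+S^2.
\]
Lemmas~\ref{le:opponent} and~\ref{le:own} hold for all selections, so we may choose the most favorable one for each $b$. With $\kappa=C_0\lambda\ell$ for a suitable absolute constant $C_0$, every $\pi\in\Pi_\ell$ satisfies
\begin{equation}\label{eq:S}
S^1(\pi,u)\le\kappa m+\sum_bu^2(b)\Big(\frac{\kappa}{y(b)}+\E_\pi\min_{a\in\G(Z)}\Big[R(a,b)+\frac{\kappa}{x(a)}\Big]\Big).
\end{equation}
The symmetric bound holds for $S^2$. In particular, $S(\pi,u)\le C\lambda$.

\subsection{Analysis of the Critic: from Frozen to Moving Policies}

Inequality \eqref{eq:S} concerns data drawn from a frozen policy. To transfer it to the actual data, we measure how far the targets $u_k$ point toward rare actions. Let
\[
Y_k=\sum_{i=1,2}\sum_a\frac{u_k^i(a)}{\pi_k^i(a)}\le\frac2\ell,\qquad\bar Y_k=\frac1{L+1}\sum_{j=k-L}^kY_j.
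\]

\begin{lemma}\label{le:lag}
For $L\le k<K$, there is an $\F_k$-measurable random variable $X_k$ with $|X_k|\le C\lambda$ and $\E[X_k\mid\F_{k-L}]=0$ such that every $\pi$ on the segment $[\pi_k,\pi_{k+1}]$ satisfies
\[
S(\pi,u_k)\le X_k+4\bar\epsilon+C\lambda\ell\,(m+Y_k+\bar Y_k).
\]
\end{lemma}

\begin{proof}
Write $\hat\pi=(\hat x,\hat y)=\pi_{k-L}$ and $\hat\E=\E[\,\cdot\mid\F_{k-L}]$. By \eqref{eq:basic}, any two policies on the polygonal path through $\pi_{k-L},\dots,\pi_{k+1}$ agree entrywise within a factor of $2$. A policy $\pi'$ on this path has the form $\hat\pi+\sum_{j=k-L}^k\beta_j'(u_j-\pi_j)$ with $0\le\beta_j'\le\beta$. We bound the KL divergence by the $\chi^2$ divergence and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:KL}
\KL(P_{\pi'}\|P_{\hat\pi})\le2\beta^2(L+1)\sum_{j=k-L}^k\sum_{i,a}\frac{(u_j^i(a)-\pi_j^i(a))^2}{\pi_j^i(a)}
\le2\beta^2(L+1)^2\bar Y_k\le\frac{8m\ell^2}{L}\bar Y_k.
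\end{equation}
The middle step uses $\sum_a(u(a)-\pi(a))^2/\pi(a)=\sum_au(a)^2/\pi(a)-1\le\sum_au(a)/\pi(a)$.

By \eqref{eq:KL} and Pinsker's inequality, the total variation distance between $P_\pi^{\otimes L}$ and $P_{\hat\pi}^{\otimes L}$ is at most $2\ell(m\bar Y_k)^{1/2}\le\ell(m+\bar Y_k)$. Next consider the conditional law of $Z^k$ given $\F_{k-L}$. By the chain rule and convexity, its KL divergence from $P_{\hat\pi}^{\otimes L}$ is at most
\[
\sum_{j=k-L}^{k-1}\hat\E\big[\KL(P_{\pi_{j+1}}\|P_{\hat\pi})\big]\le8m\ell^2\,\hat\E\bar Y_k.
\]
Its total variation distance from $P_{\hat\pi}^{\otimes L}$ is therefore at most $\ell(m+\hat\E\bar Y_k)$. Thus every bounded function $f$ of the record that is determined by $\F_{k-L}$ satisfies
\begin{equation}\label{eq:transfer}
\E_\pi[f(Z)]\le\hat\E[f(Z^k)]+2\|f\|_\infty\,\ell\,(2m+\bar Y_k+\hat\E\bar Y_k).
\end{equation}

Apply this to $f_b(Z)=\min_{a\in\G(Z)}[R(a,b)+2\kappa/\hat x(a)]$. This function dominates the minimum in \eqref{eq:S}, and $\|f_b\|_\infty\le C\lambda$. By \eqref{eq:support} and $g_k^1\le2u_k^1$,
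\[
f_b(Z^k)\le\sum_ag_k^1(a)\Big[R(a,b)+\frac{2\kappa}{\hat x(a)}\Big]\le(u_k^1)^\top Re_b+2\bar\epsilon+8\kappa Y_k.
\]
We also have $\sum_bu_k^2(b)/y(b)\le2Y_k$. With $U_k=Y_k+\bar Y_k$, inequalities \eqref{eq:S} and \eqref{eq:transfer} give
\[
S^1(\pi,u_k)\le(\hat\E u_k^1)^\top Ru_k^2+2\bar\epsilon+C\lambda\ell\,(m+U_k+\hat\E U_k).
\]
The same bound holds for $S^2$ with leading term $-(u_k^1)^\top R\,\hat\E u_k^2$. Adding the two proves the claim with
\[
X_k=(\hat\E u_k^1)^\top Ru_k^2-(u_k^1)^\top R\,\hat\E u_k^2+2C\lambda\ell\,(\hat\E U_k-U_k).
\]
Indeed, $\hat\E X_k=0$ whatever the correlation between $u_k^1$ and $u_k^2$, and $|X_k|\lesssim\lambda$ because $0\le U_k\le4/\ell$.
\end{proof}

\subsection{Solving the Lyapunov Drift Inequality}

Let $\omega_k=\beta_k\Gamma_K/\Gamma_{k+1}$, so that $\omega_k\le\beta$ and $\sum_{k<K}\omega_k\le1$. In a single round, the error $\ell Y_k$ in Lemma~\ref{le:lag} can be of order one. On average it is small, along every trajectory.

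\begin{lemma}\label{le:telescope}
We have $\sum_{k<K}\omega_kY_k\lesssim m\lambda$ and $\sum_{L\le k<K}\omega_k\bar Y_k\lesssim m\lambda$.
\end{lemma}

\begin{proof}
Fix $i$ and $a$. Put $f_k=\log\pi_k^i(a)\in[-\lambda,0]$ and $z_k=\beta_ku_k^i(a)/\pi_k^i(a)\in[0,1]$. Then
\[
f_{k+1}-f_k=\log(1-\beta_k+z_k)\ge\log(1-\beta_k)+\log(1+z_k)\ge z_k/2-2\beta_k.
\]
The numbers $c_k=\Gamma_K/\Gamma_{k+1}$ increase to $c_{K-1}=1$, so summation by parts gives $\sum_{k<K}c_k(f_{k+1}-f_k)\le\lambda$. Hence $\sum_{k<K}c_kz_k\le2\lambda+4$. Summing over $i$ and $a$ proves the first bound. The second follows because $\omega_k\le(1-\beta)^{-L}\omega_j\le2\omega_j$ whenever $k-L\le j\le k$.
\end{proof}

\begin{proposition}\label{prop:V}
Under the hypotheses of Theorem~\ref{thm:matrix}, with probability at least $1-\delta$,
\[
V(\pi_K)\le\Gamma_KV(\pi_0)+4\bar\epsilon+Cm\ell\log^2\frac1{\ell\delta}.
\]
\end{proposition}

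\begin{proof}
\textbf{Step 1.} Let $\pi(z)=\pi_k+z(u_k-\pi_k)$. Since $u_k-\pi(z)=(1-z)(u_k-\pi_k)$,
\[
\frac{d}{dz}\,\frac{V(\pi(z))}{1-z}=\frac{S(\pi(z),u_k)}{(1-z)^2}.
\]
Integrating over $[0,\beta_k]$ gives the drift inequality
\[
V(\pi_{k+1})\le(1-\beta_k)V(\pi_k)+\beta_k\max_{\pi\in[\pi_k,\pi_{k+1}]}S(\pi,u_k).
\]

\textbf{Step 2.} Iterate this inequality, using $S\le C\lambda$ for $k<L$ and Lemma~\ref{le:lag} for $k\ge L$. By Lemma~\ref{le:telescope},
\[
V(\pi_K)\le\Gamma_KV(\pi_0)+C\lambda\beta L+4\bar\epsilon+Cm\ell\lambda^2+\Sigma,\qquad\Sigma:=\sum_{L\le k<K}\omega_kX_k.
\]

\textbf{Step 3.} Split $\Sigma=\Sigma_1+\dots+\Sigma_L$ according to $k$ modulo $L$. Each $\Sigma_j$ is a sum of martingale differences. For $z>0$, H\"older's inequality and Hoeffding's lemma give
\[
\E e^{z\Sigma}\le\prod_{j=1}^L\big(\E e^{zL\Sigma_j}\big)^{1/L}\le\exp\Big(Cz^2\lambda^2L\sum_k\omega_k^2\Big)\le\exp(Cz^2\lambda^2\beta L).
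\]
Thus $\Sigma\le C\lambda\sqrt{\beta L\log(1/\delta)}$ with probability at least $1-\delta$. The claim follows from $\beta L\le\sqrt m\,\ell^2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:matrix}.} Combine Proposition~\ref{prop:V} with Lemma~\ref{le:V}(1). \hfill$\square$

\section{Conclusion}\label{sec:conclusion}

Payoff-based best-response learning in zero-sum games needs no temperature. Estimating payoffs from mixed play already regularizes the best response enough for polynomial convergence, in both matrix and stochastic games. With the stepsizes of fictitious play, it gives a guarantee that exact knowledge of the expected payoffs does not.

We have not shown that the exponents $4$ and $11/2$ are tight for these algorithms. The larger one comes from the long memory of the TD critic for rare actions, and it may be improvable. Our lower bound for the perfect critic covers only the stepsizes of fictitious play. It would also be useful to extend the resampling argument, which relies on little beyond the linearity of the critic in the payoffs, to critics with function approximation.

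\appendix
\begin{center}{\Large\bfseries Appendices}\end{center}

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

We use the following result of \citet[Theorem 2 and Remark 2]{daskalakis2014}. For each $m\ge2$, there are $c_m'>0$ and action pairs $(a_t,b_t)_{t\ge0}$ whose count vectors $N_t^1=\sum_{j<t}e_{a_j}$ and $N_t^2=\sum_{j<t}e_{b_j}$ satisfy, for all $t$,
\begin{equation}\label{eq:DP}
a_t\in\arg\max N_t^2,\qquad b_t\in\arg\min N_t^1,\qquad\max N_t^2-\min N_t^1\ge c_m't^{1-1/m}.
\end{equation}
For $R=I_m$, we have $R_1\pi^2=\pi^2$, $R_2\pi^1=-\pi^1$, and $\NG(\pi)=\max\pi^2-\min\pi^1$.

\textbf{Part (1).} For $k\ge1$, the stepsizes give $\pi_k^i=(h\,\Unif+\sum_{j<k}g_j^i)/(k+h)$. If $h\ge K$, take $R(a,b)=\ind_{\{a=1\}}$. Then $\NG(\pi_K)=1-\pi_K^1(1)\ge\frac12(1-\frac1m)\ge\frac14$. If $h<K$, take $R=I_m$. The uniform term does not affect the best responses, so $(g_k^1,g_k^2)=(e_{a_k},e_{b_k})$ is a valid execution by \eqref{eq:DP}. Its gap is at least $c_m'K^{1-1/m}/(K+h)\ge\frac12c_m'K^{-1/m}$.

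\textbf{Part (2).} We may assume $\Delta\le1/2$. We first prescribe the greedy actions and then construct the critics. With $\omega_j=\beta(1-\beta)^{K-1-j}$,
\begin{equation}\label{eq:unroll}
(1-\beta)^{K-k}\pi_k^i=(1-\beta)^K\,\Unif+\sum_{j<k}\omega_jg_j^i.
\end{equation}
Let $k_0=K-\lceil1/\beta\rceil\ge0$. Before round $k_0$, let both players cycle through the $m$ actions in order. For $k\le k_0$, the difference of two entries of $\pi_k^i$ is an alternating sum of monotone terms of size at most $\beta$. It is therefore at most $\beta$, and every action is within $\beta$ of a best response.

The remaining rounds have total weight $W=\sum_{k_0\le j<K}\omega_j\in[1/2,1]$. Put $T=\lceil1/\Delta\rceil$ and $t(k)=\lfloor(T/W)\sum_{k_0\le j<k}\omega_j\rfloor$. In round $k\ge k_0$, prescribe the pair $(a_{t(k)},b_{t(k)})$. For each $t<T$, the rounds with $t(k)=t$ have total weight within $\beta$ of $W/T$. By \eqref{eq:unroll}, there is a constant vector $c$, the same for both players, such that
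\begin{equation}\label{eq:track}
\Big\|(1-\beta)^{K-k}\pi_k^i-c-\frac WTN_{t(k)}^i\Big\|_\infty\le\beta+T\beta+\frac WT\le4\Delta\qquad(k_0\le k\le K).
\end{equation}
In this range $(1-\beta)^{k-K}\le8$. By \eqref{eq:DP} and \eqref{eq:track}, each prescribed action is thus within $64\Delta$ of a best response. For all $k<K$, define $q_k^i$ by adding $65\Delta$ to the prescribed entry of $R_i\pi_k^{-i}$. The prescribed action is then the unique maximizer. Since $t(K)=T$, \eqref{eq:track} gives $\NG(\pi_K)\ge\frac12c_m'T^{-1/m}-8\Delta$. This is at least $\frac18c_m'\Delta^{1/m}$ when $\Delta$ is small enough in terms of $m$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:stochastic}}\label{ap:stochastic}

For $v\in\mathbb{R}^n$, let $\mathcal{T}(v)(s)$ be the matrix with entries $\E[r^1+\gamma v(s')\mid s,a,b]$, and let $\mathcal{B}(v)(s)$ be its minimax value. The operator $\mathcal{B}$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ \citep{shapley1953}.

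By induction, $v_t^1=-v_t^2=:v_t$ and $\|v_t\|_\infty\le H$. Indeed, these properties make the two players' payoffs opposite and bounded by $H$, and $v_{t+1}(s)$ lies between $v_t(s)$ and an average of such payoffs. Write $d_t=d_t^1$ and $\eta_t=\mathcal{B}(v_t)-v_t$. Set
\[
\delta_t=\frac{\delta}{6n(t+1)^2K_t},\qquad\Lambda_t=\log\frac{n(t+1)}{\ell_t\delta},\qquad\Er_t=C_1m\ell_t\Lambda_t^2,
\]
where $C_1\ge16$ is a large absolute constant. Then $\log(1/(\ell_t\delta_t))\lesssim\Lambda_t$ by \eqref{eq:beta}. Also $\Er_0\ge1$ and $\Er_{t+1}\ge\rho\Er_t$, with $\rho\ge3/4$. For each pair $(t,s)$ we will exclude $K_t+2$ events, each of probability at most $\delta_t$. Their total probability is less than $\delta$.

\subsection{Analysis of the Inner Loop}

Condition on the history before outer iteration $t$, and fix $s$. Every state is visited infinitely often almost surely (Appendix~\ref{ap:count}). At the successive visits to $s$, the players run Algorithm~\ref{algo:matrix} on a fixed zero-sum game with random payoff $r^1+\gamma v_t(s')$. Dividing this payoff by $H$ puts it in $[-1,1]$ and changes no greedy choice. The full histories at these visits form a filtration with the two properties required in Section~\ref{sec:proof}. The initial policy lies in $\Pi_{\ell_t}$ by induction on $t$, so case (b) of Theorem~\ref{thm:matrix} holds.

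Let $V_{t,s}$ be the Lyapunov function of this normalized game, and let $\pi_{t,j}(s)$ be the joint policy after $j$ iterations. We apply Proposition~\ref{prop:V} for each $1\le j\le K_t$, which excludes $K_t$ events. Since $(1-\beta^{(t)})^{K_t}\le\ell_t$, we obtain
\begin{equation}\label{eq:inner}
V_{t,s}(\pi_{t,j}(s))\le V_{t,s}(\pi_{t,0}(s))+\Er_t\quad(j\le K_t),\qquad V_{t,s}(\pi_{t,K_t}(s))\le\Er_t/2.
\end{equation}

By Lemma~\ref{le:V}(1), the expected payoff of $\pi_{t,K_t}(s)$ is within $H\Er_t/2$ of $\mathcal{B}(v_t)(s)$. Each of the last $L^{(t)}$ payoffs has conditional mean within $4H\beta^{(t)}L^{(t)}\le4Hm\ell_t$ of this expected payoff. By Azuma's inequality, outside one more event, their average is within $CH\ell_t\Lambda_t^{1/2}$ of the average of their conditional means. Hence
\begin{equation}\label{eq:estimate}
\|d_t-\eta_t\|_\infty\le H\Er_t.
\end{equation}

\subsection{Analysis of the Outer Loop}

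\begin{lemma}\label{le:residual}
If \eqref{eq:estimate} holds for all $t$, then $\|\eta_t\|_\infty\le8H\Er_t$ and $\|v_{t+1}-v_t\|_\infty\le5H\Er_t$ for all $t$.
\end{lemma}

\begin{proof}
We have $\|\eta_0\|_\infty\le1$. Suppose that $B:=\|\eta_t\|_\infty\le8E$, where $E=H\Er_t$. By \eqref{eq:estimate}, $(B-E)/2\le\theta_t\le(B+E)/2$. In particular, $\|v_{t+1}-v_t\|_\infty\le\theta_t\le5E$.

Consider $\eta_t(s)-(v_{t+1}(s)-v_t(s))$. If $|d_t(s)|\le\theta_t$, its absolute value is at most $E$. If $d_t(s)>\theta_t$, it equals $\eta_t(s)-\theta_t\in[-E,B-\theta_t]$. The case $d_t(s)<-\theta_t$ is symmetric. Since $\mathcal{B}$ is a contraction,
\[
\|\eta_{t+1}\|_\infty\le\max\{B-\theta_t,E\}+\gamma\theta_t\le\max\Big\{B-\frac{1-\gamma}2(B-E),\ \frac{B+3E}2\Big\}.
\]
Both terms increase with $B$, and at $B=8E$ both are at most $8\rho E\le8H\Er_{t+1}$.
\end{proof}

Next we bound the Lyapunov function at the start of an outer iteration. Couple the normalized games at $s$ in iterations $t$ and $t+1$ through the same draws of $(r^1,s')$. By Lemma~\ref{le:residual}, their payoffs differ by at most $5\Er_t$. For fixed critic parameters, this changes both $V$ and the Nash gap by at most $10\Er_t$. Lemma~\ref{le:V} accounts for the change of parameters. For the window critic, a longer window does not increase $V$. For the TD critic, the new $V$ exceeds the new Nash gap by at most $Cm\ell_{t+1}$, and the old $V$ dominates the old Nash gap. In either case,
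\[
V_{t+1,s}(\pi_{t+1,0}(s))\le V_{t,s}(\pi_{t,K_t}(s))+10\Er_t+Cm\ell_{t+1}\lesssim\Er_{t+1}.
\]
Also $V_{0,s}\le2\le2\Er_0$. By \eqref{eq:inner}, every policy used at $s$ during outer iteration $t$ therefore has Nash gap at most $\Delta_t:=CH\Er_t$ in the matrix game $\mathcal{T}(v_t)(s)$.

\subsection{Bounding the Nash Gap}

Let $\pi$ be the joint policy in use at some round of outer iteration $t$. For all $s$,
\[
\mathcal{B}(v_t)(s)\le\max_a\big(\mathcal{T}(v_t)(s)\pi^2(s)\big)(a)\le\mathcal{B}(v_t)(s)+\Delta_t.
\]
The middle expression is the Bellman optimality operator of player $1$ against $\pi^2$, applied to $v_t$. This operator is a $\gamma$-contraction, and it moves $v_t$ by at most $\Delta_t+\|\eta_t\|_\infty$. Its fixed point $\max_{\hat\pi^1}v_{\hat\pi^1,\pi^2}$ is thus within $H(\Delta_t+\|\eta_t\|_\infty)$ of $v_t$. The same holds for $\min_{\hat\pi^2}v_{\pi^1,\hat\pi^2}$. By Lemma~\ref{le:residual},
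\begin{equation}\label{eq:gap}
\NG(\pi)\le2H(\Delta_t+\|\eta_t\|_\infty)\lesssim H^2\Er_t\lesssim H^2\rho^t\Lambda_t^2.
\end{equation}

\subsection{Counting the Samples}\label{ap:count}

Maximizing the expected time to reach a given state, over joint actions, is a stochastic shortest path problem. By Assumption~\ref{as:irreducible}, all of its deterministic stationary policies are proper, so one of them is optimal \citep{bertsekas1991}. The bound $D$ therefore holds under arbitrary history-dependent play.

By Markov's inequality, each block of $2\lceil D\rceil+1$ rounds visits $s$ with conditional probability at least $1/2$. By Azuma's inequality, outside one last event for each $(t,s)$, the first $C(K_t+\Lambda_t)$ blocks after the start of outer iteration $t$ contain $K_t$ visits to $s$. By \eqref{eq:beta}, the length of outer iteration $t$ is then
\[
\lesssim DK_t\Lambda_t\lesssim Dm^{7/2}\rho^{-pt}\Lambda_t^{7/2}.
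\]
Summing the geometric series shows that a round $k$ of outer iteration $t$ satisfies $k\lesssim DHm^{7/2}\rho^{-pt}\Lambda_t^{7/2}$. Since $p\ge4$,
\[
\rho^t\lesssim\big(DHm^{7/2}/k\big)^{1/p}\Lambda_t.
\]
Finally, $k\ge t+1$, and $k\ge K_{t-1}\ge\rho/\ell_t$ when $t\ge1$. Hence $\Lambda_t\lesssim\log(nmk/\delta)$. Substituting into \eqref{eq:gap} proves the bound. The algorithm does not depend on $\delta$, so letting $\delta\to0$ gives almost sure convergence. \hfill$\square$

\end{document}
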